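# Sharp Smoothness Bounds for Denoising Amortized Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise of scale $\sigma$ to the encoder input of a variational autoencoder makes the optimal encoder smooth. Shu et al. proved a Lipschitz bound of $O(1/\sigma^2)$ when the true posteriors belong to an exponential variational family. We weaken this assumption to a stability condition that allows misspecified posteriors, and we determine how smooth the encoder is on its noisy training inputs. For $n$ points in $\mathbb R^d$, let $k=\min\{d,\ln n\}$. With probability at least $1-\delta$, the local Lipschitz constant is at most
$$\frac D\sigma\min\Big\{\frac{k^{1/4}}{\sqrt\delta},\ \sqrt{k+\ln(1/\delta)}\Big\},$$
where $D$ measures the spread of the posteriors. This bound is sharp up to an absolute factor for all $d$ and $n$ and all $\delta$ below an absolute constant. In particular, the order $k^{1/4}D/\sigma$ can be attained on a constant fraction of the inputs.

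## 1 Introduction

A variational autoencoder [1] trains one inference model to approximate the posteriors of all its training points. Shu et al. [2] showed that constraining this model can improve generalization. Their main example is the denoising variational autoencoder (DVAE) [3], in which the inference model sees a noisy copy of each point. Their main theorem identifies the optimal DVAE encoder as a kernel regressor with Lipschitz constant $O(1/\sigma^2)$. The theorem requires every true posterior to lie in the variational family, and the constant in its proof grows polynomially with the sample size and dimension. It also measures smoothness at the worst input, which the noise may almost never produce.

In this paper, we address these three limitations. We give a stability condition that covers the setting of [2] and several misspecified settings. Under it, we obtain the best constant in the $1/\sigma^2$ bound and a bound of order $1/\sigma$ on every quantile of the local Lipschitz constant. We then construct datasets that match the quantile bound. At fixed confidence, the best dimension dependence we can deduce from earlier work is $d^{3/8}$, and we show that the correct order is $\min\{d,\ln n\}^{1/4}$. All proofs are in the appendices.

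## 2 Background and Notation

### 2.1 The Denoising Objective

Fix a dataset $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ with $n\ge2$ and diameter $\Delta$. Fix a generative model with posteriors $p_i=p_\theta(z\mid x^{(i)})$ and a variational family $\mathcal Q$. Let $I$ be a uniform index, $X=x^{(I)}$, and $\tilde X=X+\sigma Z$ with $Z$ standard Gaussian. Thus $\sigma$ is a standard deviation, as in the Lipschitz calculation of [2].

The DVAE encoder minimizes $\mathbb E\,\mathrm{KL}(f(\tilde X)\,\|\,p_I)$. As in [2], we allow all maps $f:\mathbb R^d\to\mathcal Q$. For a probability vector $w$, let
$$q_w\in\arg\min_{q\in\mathcal Q}\sum_i w_i\,\mathrm{KL}(q\,\|\,p_i).$$
We assume that these minima are finite and attained. Conditioning on $\tilde X$ gives the optimal encoder [2, Lemma 1]:
$$f^*_\sigma(x)=q_{w_\sigma(x)},\qquad w_{\sigma,i}(x)=\mathbb P(I=i\mid\tilde X=x)\propto e^{-\|x-x^{(i)}\|^2/(2\sigma^2)}.$$

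We call the problem *realizable* if $\mathcal Q$ is a minimal exponential family and each $p_i\in\mathcal Q$, with natural parameter $\eta^{(i)}$. In that case $q_w$ has natural parameter $\sum_iw_i\eta^{(i)}$ [2, Theorem 1].

### 2.2 Local Smoothness and Known Bounds

Given a metric $\rho$ on $\mathcal Q$, the local Lipschitz constant of $f$ is
$$\operatorname{lip}f(x)=\limsup_{x'\to x}\frac{\rho(f(x'),f(x))}{\|x'-x\|}.$$
In the realizable case we use the Euclidean distance between natural parameters, so this is the operator norm of the Jacobian. Let $D$ be the diameter of the $\eta^{(i)}$ and let $\mathsf C(x)=\operatorname{Cov}(X\mid\tilde X=x)$. Cauchy–Schwarz gives
$$\operatorname{lip}f^*_\sigma(x)\le\frac{D}{2\sigma^2}\|\mathsf C(x)\|_{\rm op}^{1/2}.\tag{1}$$

The matrix $\mathsf C$ has been studied extensively for diffusion models. For Gaussian mixtures, $\mathsf C/\sigma^2$ is with high probability logarithmic in the number of components [4, 5]. Through (1), estimates of this kind give the order $\sqrt{k+\ln(1/\delta)}\,D/\sigma$. We do not claim that bound as new in the realizable case.

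The closest work is by Gao and Jiao [6], who proved that the worst-case value of $\mathbb E\|\mathsf C(\tilde X)/\sigma^2\|_F^2$ has order $d^{3/2}$. With (1) and Markov's inequality, this gives $O(d^{3/8}\delta^{-1/4}D/\sigma)$ at confidence $1-\delta$. Our bound is of smaller order throughout $\delta\gg d^{-1/2}$. Gao and Jiao also construct distributions for which $\|\mathsf C/\sigma^2\|_{\rm op}$ has order $d$ with probability of order $d^{-1/2}$. Our lower bound has to cover all probabilities up to a constant.

## 3 Smoothness of the Optimal Inference Model

### 3.1 Stable Variational Problems

Realizability cannot simply be dropped. Take two data points with posteriors $p_\pm(z)\propto e^{-z^4+8z^2\pm z}$, and let $\mathcal Q=\{\mathcal N(\eta,1)\}$. Up to a constant, the weighted objective is $\eta^4-2\eta^2-(w_+-w_-)\eta$. Its minimizer is above $1$ when $w_+>w_-$ and below $-1$ when $w_+<w_-$. So $f^*_\sigma$ is discontinuous for every $\sigma$.

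We exclude such ties by a quadratic growth condition of the kind used in perturbation analysis [7].

**Definition 1.** The problem is *$D$-stable* in the metric $\rho$ if there are real functions $\ell_1,\dots,\ell_n$ on the set of minimizers $\{q_w\}$ such that, for all $w,w',i,j$,
$$\sum_lw_l\,[\ell_l(q_{w'})-\ell_l(q_w)]\ge\rho(q_w,q_{w'})^2,\tag{S1}$$
$$|(\ell_i-\ell_j)(q_{w'})-(\ell_i-\ell_j)(q_w)|\le2D\,\rho(q_w,q_{w'}).\tag{S2}$$

This condition depends only on $\mathcal Q$ and the posteriors. It does not involve $\sigma$.

**Proposition 1.** *The problem is $D$-stable in each of the following cases.*

*(a) It is realizable. Here $\rho$ is Euclidean and $D=\max_{i,j}\|\eta^{(i)}-\eta^{(j)}\|$.*

*(b) $\mathcal Q$ consists of all Gaussians, all diagonal Gaussians, or all product distributions with finite second moment. Each $p_i\propto e^{-V_i}$ has a $\mu$-strongly convex potential, and each $V_i-V_j$ is $G$-Lipschitz. Here $\rho=W_2$ and $D=G/\mu$.*

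*(c) $\mathcal Q$ is convex and $|\ln(p_i/p_j)|\le B$. Here $\rho$ is total variation and $D=B/2$.*

*(d) $\mathcal Q$ is parameterized by an open Euclidean set, each $\mathrm{KL}(\cdot\,\|\,p_i)$ is $C^2$ with compact sublevel sets, and each weighted objective has a unique minimizer with positive definite Hessian. Here $\rho$ is Euclidean and $D$ is some finite constant.*

Cases (b)–(d) allow posteriors outside $\mathcal Q$, and (c) and (d) allow multimodal posteriors. Case (b) uses the Wasserstein convexity of variational inference [8]. Stability of the mean-field optimizer under changes of the target was proved in [9].

**Lemma 1.** *If the problem is $D$-stable, then for all $w,w',i$,*
$$\rho(q_w,q_{w'})\le D\,\mathrm{TV}(w,w'),\qquad|\ell_i(q_w)-\ell_i(q_{w'})|\le\min\{2D\rho(q_w,q_{w'}),\,D^2\}.$$

### 3.2 Upper Bounds

Write $\operatorname{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid X+\sqrt tZ]\|^2$, and set
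$$k=\min\{d,\ln n\},\qquad\Phi(k,\delta)=\min\Big\{\frac{k^{1/4}}{\sqrt\delta},\ \sqrt{k+\ln(1/\delta)}\Big\}.$$

**Theorem 1.** *Suppose the problem is $D$-stable. For every $\sigma>0$, the following hold.*

*(i) The encoder $f^*_\sigma$ is Lipschitz with constant at most $D\Delta/(4\sigma^2)$.*

*(ii) Its local Lipschitz constant satisfies*
$$\mathbb E\big[\operatorname{lip}f^*_\sigma(\tilde X)^2\big]\le\frac{D^2}{4\sigma^3}\sqrt{\operatorname{mmse}(2\sigma^2)}\le\frac{D^2\sqrt k}{\sigma^2}.$$

*(iii) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{lip}f^*_\sigma(\tilde X)\le\frac D\sigma\,\Phi(k,\delta).$$

Part (i) contains the Lipschitz bound of [2]. It is an equality for the points $\pm\Delta/2$ with natural parameters $\pm D/2$, where $f^*_\sigma(x)=\frac D2\tanh\frac{\Delta x}{2\sigma^2}$. Parts (ii) and (iii) need no bound on $\Delta$. When $\rho$ is Euclidean, the proof gives (ii) even for the Frobenius norm of the Jacobian.

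The proof of (ii) uses the optimality of the encoder. If the encoder is steep, a little extra noise must raise the optimal loss substantially. On the other hand, most of the effect of that noise can be undone by moving the input toward an estimate of the clean point. This step resembles the probability flow of diffusion models [10], except that we use a *smoothed* denoiser. Its error and its Jacobian can be bounded together, and these are the two terms in the second-order Stein identity [11].

## 4 Sharpness of the Smoothness Bounds

### 4.1 Matching Lower Bounds

The quantile bound cannot be improved, even for realizable problems with one latent variable.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $d\ge1$, $n\ge2$, $\sigma,D>0$ and $0<\delta\le\delta_0$. There is a dataset of at most $n$ points in $\mathbb R^d$, with posteriors $p_i=\mathcal N(\eta^{(i)},1)$ and $|\eta^{(i)}|\le D/2$, such that for $\mathcal Q=\{\mathcal N(\eta,1)\}$,*
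$$\mathbb P\Big(\operatorname{lip}f^*_\sigma(\tilde X)\ge c\,\frac D\sigma\,\Phi(\min\{d,\ln n\},\delta)\Big)\ge\delta.$$

The dataset depends on $\sigma$ and $\delta$. Any choice of the $\eta^{(i)}$ arises from a model of the form $p(x)\mathcal N(z;\eta(x),1)$. Together, the two theorems determine every moment.

**Corollary 1.** *Fix $0<p<\infty$. Over all $D$-stable problems with at most $n$ points in $\mathbb R^d$, the supremum of $\|\operatorname{lip}f^*_\sigma(\tilde X)\|_{L^p}$ is, up to factors depending only on $p$,*
$$\frac D\sigma\,k^{1/4}\quad(p\le2),\qquad\frac D\sigma\,k^{\frac12-\frac1{2p}}\quad(p\ge2).$$

A fourth root also governs the maximal Gaussian surface area of convex sets [12, 13]. We do not use those results, and the level sets of our encoders need not be convex.

### 4.2 How Can the Encoder Be Steep on a Constant Fraction of Inputs?

The main step toward Theorem 2 is the following construction.

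**Proposition 2.** *There are absolute constants $N_0,\Lambda_0,c_0>0$ such that, for every integer $N\ge N_0$ and even integer $\Lambda\ge\Lambda_0$, some dataset with $\max\{d,\ln n\}\le2\Lambda^2N^3$ and natural parameters in $[-1,1]$ satisfies, at $\sigma=1$,*
$$\mathbb P\big(\|\nabla f^*_1(\tilde X)\|\ge c_0\Lambda N^{3/4}\big)\ge c_0/\Lambda.$$

We outline the idea here and give the proof in Appendix B. A random code at capacity in dimension $a^2$ is usually either decodable or undecodable. With probability of order $1/a$ it is borderline, and the posterior then changes at speed $a$. This is the mechanism behind the examples in [6].

We use $N$ such codes with $a=\Lambda N$, so some code is borderline with probability of order $1/\Lambda$. Each code carries a key that unlocks one noisy linear equation in about $N/2$ unknowns. With constant probability, the unlocked equations outnumber the unknowns by about $\sqrt N$. As in ramp secret sharing [14], the label is revealed gradually by this surplus. One more equation therefore moves its posterior mean by about $N^{-1/4}$, and a borderline code produces a gradient of order $aN^{-1/4}$.

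## 5 Conclusion

We extended the smoothness guarantee for denoising inference to stable, possibly misspecified variational problems. We also determined the worst-case upper quantiles and all moments of the local Lipschitz constant, up to constant factors. Like the theorem of [2], these results concern the exact optimizer over unrestricted encoders. They leave open how closely trained networks follow it.

## Appendix A. Proofs for Section 3

Throughout, $\varphi$ denotes a standard Gaussian density.

### Proof of Proposition 1

(a) Take $\ell_i(\eta)=\|\eta-\eta^{(i)}\|^2$. Since $q_w$ has parameter $\sum_iw_i\eta^{(i)}$, (S1) is an identity. The function $\ell_i-\ell_j$ is affine with gradient of norm at most $2D$.

In (b) and (c), the weighted objective equals $\mathrm{KL}(q\,\|\,p_w)$ plus a constant, where $p_w\propto\prod_ip_i^{w_i}$.

(b) Each family is closed under $W_2$ geodesics. Since $p_w$ is $\mu$-strongly log-concave, $\mathrm{KL}(\cdot\,\|\,p_w)$ is $\mu$-strongly convex along these geodesics [15]. It therefore exceeds its minimum by at least $\frac\mu2W_2(q,q_w)^2$. Taking $\ell_i=\frac2\mu\mathrm{KL}(\cdot\,\|\,p_i)$ gives (S1). Up to a constant, $(\ell_i-\ell_j)(q)=\frac2\mu\mathbb E_q[V_i-V_j]$, which is $2G/\mu$-Lipschitz in $W_2$.

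(c) For convex $\mathcal Q$, Csiszár's inequality [16] states that $\mathrm{KL}(q\|p_w)\ge\mathrm{KL}(q_w\|p_w)+\mathrm{KL}(q\|q_w)$ for all $q\in\mathcal Q$. With $\ell_i=\frac12\mathrm{KL}(\cdot\|p_i)$, Pinsker's inequality gives (S1). The function $(\ell_i-\ell_j)(q)=\frac12\mathbb E_q\ln(p_j/p_i)$ is $B$-Lipschitz in total variation.

(d) For any fixed $q_0$, we have $\min_i\mathrm{KL}(q_w\|p_i)\le\max_i\mathrm{KL}(q_0\|p_i)$. So all minimizers lie in one compact set, and uniqueness makes $w\mapsto q_w$ continuous. Consider the excess of the $w$-weighted objective at $q_{w'}$, divided by $\rho(q_w,q_{w'})^2$. For nearby minimizers this ratio is bounded away from zero by the uniformly positive Hessians. For the remaining pairs it is bounded away from zero by compactness. Hence a fixed multiple of the divergences satisfies (S1). They are Lipschitz on compact sets, which gives (S2). ∎

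### Proof of Lemma 1

Let $r=\rho(q_w,q_{w'})$ and $e_i=\ell_i(q_{w'})-\ell_i(q_w)$. Stability gives
$$\sum_iw_ie_i\ge r^2,\qquad\sum_iw'_ie_i\le-r^2,\qquad\max_ie_i-\min_ie_i\le2Dr.$$
Hence $2r^2\le\sum_i(w_i-w_i')e_i\le2Dr\,\mathrm{TV}(w,w')$. Also $\max_ie_i\ge r^2$ and $\min_ie_i\le-r^2$, so $|e_i|\le2Dr-r^2\le D^2$. ∎

### Proof of Theorem 1

By rescaling the inputs, assume $\sigma=1$. Write $f=f_1^*$ and $w=w_1$. The proof has five parts.

**Part 1: pointwise bounds.** For a unit vector $e$, we have $\partial_ew_i(x)=w_i(x)\langle e,x^{(i)}-\mathbb E[X\mid\tilde X=x]\rangle$. Thus
$$\tfrac12\sum_i|\partial_ew_i(x)|\le\tfrac12\sqrt{e^\top\mathsf C(x)e}\le\Delta/4.$$
Integrating along segments and applying Lemma 1 proves (i). It also proves (1) for every $D$-stable problem.

**Part 2: the posterior covariance.** We claim that
$$\mathbb E\exp\big(\tfrac14\operatorname{tr}\mathsf C(\tilde X)\big)\le e^k.\tag{2}$$
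Since $\operatorname{tr}\mathsf C(\tilde X)\le\mathbb E[\|Z\|^2\mid\tilde X]$, Jensen's inequality bounds the left side by $2^{d/2}\le e^d$.

For the bound in $n$, let $X'=x^{(I')}$ be a conditionally independent copy of $X$ given $\tilde X$. Put $\varphi_i=\varphi(\cdot-x^{(i)})$. For $i\ne j$,
$$\mathbb P(I=i,I'=j)=\frac1n\int\frac{\varphi_i\varphi_j}{\sum_l\varphi_l}\le\frac1{2n}\int\sqrt{\varphi_i\varphi_j}=\frac1{2n}e^{-\|x^{(i)}-x^{(j)}\|^2/8}.$$
Since $\operatorname{tr}\mathsf C(\tilde X)=\frac12\mathbb E[\|X-X'\|^2\mid\tilde X]$, the left side of (2) is at most $\mathbb Ee^{\|X-X'\|^2/8}\le1+\frac{n-1}2\le n$. This proves (2). By Jensen's inequality and rescaling, $\operatorname{mmse}(t)\le4tk$ for all $t>0$.

**Part 3: steepness forces the loss to grow.** For $s\ge0$, put $f_s=f^*_{\sqrt{1+s}}$ and
$$J(s)=\mathbb E\,\ell_I\big(f_s(\tilde X+\sqrt sZ')\big),$$
where $Z'$ is an independent standard Gaussian. Given $(\tilde X,Z')$, the index $I$ has law $w(\tilde X)$. So (S1) yields
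$$J(s)-J(0)\ge\mathbb E\,\rho\big(f_s(\tilde X+\sqrt sZ'),f(\tilde X)\big)^2.$$

Kirchheim's theorem [17] applies to any Lipschitz map from $\mathbb R^d$ to a metric space. For almost every $x$, it gives a seminorm $\mathsf N_x$ with $\rho(f(x+h),f(x))=\mathsf N_x(h)+o(\|h\|)$. By Lemma 1, $\rho(f_s,f)=O(s)$ locally uniformly. Fatou's lemma now gives
$$\liminf_{s\downarrow0}\frac{J(s)-J(0)}s\ge\mathbb E\,\mathsf N_{\tilde X}(Z')^2\ge\mathbb E\operatorname{lip}f(\tilde X)^2.\tag{3}$$
The last step holds because $\mathsf N_x$ dominates the absolute value of a linear functional of norm $\max_{\|h\|=1}\mathsf N_x(h)=\operatorname{lip}f(x)$.

**Part 4: the loss grows slowly.** Let $h_i=\ell_i\circ f$. By Lemma 1, $h_i$ is Lipschitz with oscillation at most $D^2$. Adding a constant to each $\ell_i$, we may assume $|h_i|\le D^2/2$. Define
$$m_2(x)=\mathbb E[X\mid X+\sqrt2Z=x],\qquad\psi(x)=\mathbb E\,m_2(x+Z'),\qquad T_s(x)=x+\tfrac s2(\psi(x)-x).$$
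The map $\psi$ is smooth and bounded, with bounded derivative.

By (S1), $f_s$ does at least as well as $f\circ T_s$ at noise variance $1+s$. Therefore
$$J(s)\le\mathbb E\,h_I\big(T_s(X+\sqrt{1+s}\,Z)\big),$$
with equality at $s=0$. The argument of $h_I$ starts at $\tilde X$ with velocity $u/2$, where $u=\psi(\tilde X)-X$. Rademacher's theorem, dominated convergence and Gaussian integration by parts give
$$\limsup_{s\downarrow0}\frac{J(s)-J(0)}s\le\tfrac12\mathbb E\langle\nabla h_I(\tilde X),u\rangle=\tfrac12\mathbb E[h_I(\tilde X)\,\Xi]\le\frac{D^2}4\sqrt{\mathbb E\,\Xi^2},\tag{4}$$
where $\Xi=\langle Z,u\rangle-\operatorname{div}\psi(\tilde X)$.

The second-order Stein identity [11], applied conditionally on $I$, states that
$$\mathbb E\,\Xi^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big[(\nabla\psi(\tilde X))^2\big].$$
The trace is at most $\|\nabla\psi(\tilde X)\|_F^2$. Moreover, $\nabla\psi(x)=\mathbb E[m_2(x+Z')Z'^\top]$. Bessel's inequality for the orthonormal functions $1,Z'_1,\dots,Z'_d$ thus gives
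$$\|\psi(x)-x^{(i)}\|^2+\|\nabla\psi(x)\|_F^2\le\mathbb E\|m_2(x+Z')-x^{(i)}\|^2.$$
Averaging over $(i,x)=(I,\tilde X)$ shows that $\mathbb E\,\Xi^2\le\operatorname{mmse}(2)\le8k$. With (3) and (4), this proves (ii).

**Part 5: quantiles.** By (ii) and Markov's inequality, $\operatorname{lip}f(\tilde X)>Dk^{1/4}/\sqrt\delta$ has probability at most $\delta$. By (1) and (2), so does $\operatorname{lip}f(\tilde X)>D\sqrt{k+\ln(1/\delta)}$. Using the smaller threshold proves (iii). ∎

## Appendix B. Proofs for Section 4

### B.1 The Construction

Let $N$ be large and let $a\ge N$ be an even integer. Set
$$m=a^2,\quad R=2^{m/2},\quad K=\lfloor N/2\rfloor,\quad\tau=N^{-1/4},\quad\lambda=\ln^2N,\quad H=N^{20}.$$
The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides fixed powers of $\ln N$. All estimates are uniform in $a\ge N$.

We use the following consequence of the triangle inequality.

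**(F)** If two laws of a pair $(A,B)$ are within $\varepsilon$ in total variation, then their conditional laws of $B$ given $A$ are within $2\varepsilon$ on average, under either law of $A$.

The *design* consists of independent codewords, pads and equations,
$$u_{jr}\sim\mathcal N(0,\mathbf I_m),\qquad h_{jr}\sim\mathcal N(0,H^2),\qquad v_j\sim\mathcal N(0,\mathbf I_K)\qquad(j\le N,\ r\le R).$$
To draw a data point, choose independent uniform keys $\kappa_j\in\{1,\dots,R\}$ and an independent $\beta\sim\mathcal N(0,N^{10}\mathbf I_K)$. The point and its label are
$$X=\big(u_{j\kappa_j},\ h_{j\kappa_j}+\langle v_j,\beta\rangle\big)_{j\le N},\qquad\eta=\sin(N^{1/4}\beta_1).$$
We make $\beta$ discrete at the end. After adding standard Gaussian noise $(Z_j,\zeta_j)$, block $j$ of $\tilde X$ is
$$Y_j=u_{j\kappa_j}+Z_j,\qquad W_j=h_{j\kappa_j}+s_j,\qquad\text{where }s_j=\langle v_j,\beta\rangle+\zeta_j.$$

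Let $f=\mathbb E[\eta\mid\tilde X,\text{design}]$. Until we fix a design, all probabilities include its randomness. Define
$$L_{jr}=\exp\big(\tfrac14\|Y_j\|^2-\tfrac12\|Y_j-u_{jr}\|^2\big),\qquad\xi_j=\ln L_{j\kappa_j}.$$
Thus $RL_{jr}$ is the likelihood ratio of $\mathcal N(u_{jr},\mathbf I)$ to $\mathcal N(0,2\mathbf I)$ at $Y_j$. Call $Y_j$ *typical* if $\big|\|Y_j\|^2-2m\big|\le a$. This event has probability at least $c$.

### B.2 A Single Code

**Lemma 2.** *(a) The $\xi_j$ are independent, identically distributed and symmetric. Given $Y_j$, the density of $\xi_j$ is at most $C/a$. If $Y_j$ is typical, it is at least $c/a$ on $[-a,a]$.*

*(b) Given $(Y_j,\kappa_j)$, the $L_{jr}$ with $r\ne\kappa_j$ are i.i.d. and independent of $\xi_j$. For such $r$ and every $\phi\ge0$,*
$$R\,\mathbb E[L_{jr}\phi(L_{jr})\mid Y_j,\kappa_j]=\mathbb E[\phi(e^{\xi_j})\mid Y_j].$$

*Proof.* Each coordinate contributes $(u+z)^2/4-z^2/2$ to $\xi_j$. This quadratic form has eigenvalues $\pm\sqrt2/4$, which gives symmetry. Given $Y_j$, we have $Z_j\sim\mathcal N(Y_j/2,\mathbf I/2)$. Hence $\xi_j$ has the law of
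$$\tfrac18\|Y_j\|^2-\tfrac1{\sqrt8}\|Y_j\|\,g_0-\tfrac14g_0^2-\tfrac14\chi^2_{m-1},$$
with $g_0$ standard normal and independent of $\chi^2_{m-1}$. By Stirling's formula, the density of $\chi^2_{m-1}$ is $O(1/a)$ everywhere and has order $1/a$ within any fixed multiple of $a$ from $m$. This gives the upper bound. Restricting to $|g_0|\le1$ gives the lower bound.

For (b), the unused codewords keep their independent prior laws. By Bayes' rule, the used codeword has density $RL$ relative to that prior. ∎

### B.3 The Value of One Equation

Fix $j$. Let $O$ consist of $v=(v_i)_{i\le N}$ and the codewords, pads and observations of all blocks other than $j$. Let $\pi$ be the conditional density of $s_j$ given $O$, and put
$$g(s)=\mathbb E[\eta\mid O,s_j=s],\qquad\bar g=\mathbb E[\eta\mid O].$$

**Lemma 3.** *With probability at least $c$, we have $c\tau\le\pi(s_j)\le C\tau$ and $|g(s_j)-\bar g|\ge c\tau$.*

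*Proof.* Partition the indices $i\ne j$ into decoded, ambiguous and undecoded blocks:
$$S=\{i:\xi_i>\lambda\},\qquad T=\{i:|\xi_i|\le\lambda\},\qquad U=\{i:\xi_i<-\lambda\}.$$
By Lemma 2, $\mathbb P(i\in T)\le C\lambda/N$ and $\mathbb P(i\in S)=\frac12-O(\lambda/N)$. A Chernoff bound gives $|T|\le\ln^3N$ except with probability $O(N^{-5})$. By the central limit theorem, with probability at least $c$,
$$\nu:=|S|-K\in[\sqrt N,2\sqrt N].\tag{5}$$

**Part 1: erasing the undecoded blocks.** Let $O'$ be $O$ with each $W_i$, $i\in U$, replaced by a fresh $\mathcal N(0,H^2+1)$ variable. Put $O^*=(O',S,s_S)$. We compare the two experiments by a soft covering argument in the style of [18].

Given $i\in U$, the codewords of block $i$ and $Y_i$, the key has law
$$\omega_r=L_{ir}\mathbf 1\{L_{ir}<e^{-\lambda}\}/b,$$
where $b$ is the normalizing sum. Restricted to the event $i\in U$, the law of the codewords and $Y_i$ has density $b$ relative to the law under which they are independent. Hence
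$$\mathbb E\Big[\mathbf 1_{i\in U}\sum_r\omega_r^2\Big]\le e^{-\lambda}\,\mathbb E[\mathbf 1_{i\in U}/b]\le e^{-\lambda}.$$

Given also $\beta$, $v$ and the pads, $W_i$ has density $\sum_r\omega_r\varphi(\cdot-h_{ir}-\langle v_i,\beta\rangle)$. Its mean over the pads is the density of $\mathcal N(\langle v_i,\beta\rangle,H^2+1)$. Bounding the pointwise variance, its expected $L^1$ distance from that mean is at most
$$\Big(\sum_r\omega_r^2\Big)^{1/2}\int\big(\mathbb E\varphi(x-h_{i1})^2\big)^{1/2}dx\le C\Big(H\sum_r\omega_r^2\Big)^{1/2}.$$
Removing the shift costs at most $|\langle v_i,\beta\rangle|/H$. The blocks are independent given $(\beta,v)$. So the laws of $((O,S,s_S),s_j,\eta)$ and $(O^*,s_j,\eta)$ differ in total variation by at most $CN(\sqrt{He^{-\lambda}}+N^6/H)$.

By Lemma 2(b), no unused codeword has $L_{ir}>e^\lambda$, except with probability $Ne^{-\lambda}$. Outside this exception, $(S,s_S)$ is recovered from $O$ by finding the codewords with $L_{ir}>e^\lambda$ and subtracting their pads. Append the output of this procedure to $O$, which adds no information. Then
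$$\mathrm{TV}\big(\mathrm{Law}(O,s_j,\eta),\ \mathrm{Law}(O^*,s_j,\eta)\big)\le N^{-10}.\tag{6}$$

**Part 2: the linear model.** The sets $S,T$ are independent of $(v,\beta,\zeta)$. Fix them, subject to (5) and $t:=|T|+2\le\ln^3N+2$. Let $\Gamma\in\mathbb R^t$ be
$$\sqrt{\nu/K}\,\big(\sqrt K\beta_1,\ s_j,\ s_T\big)$$
minus its conditional mean given $(v,s_S)$. Conditionally on $(v,s_S)$, it is Gaussian with covariance
$$\Sigma=\frac\nu K\Big[M^\top(A+N^{-10}\mathbf I)^{-1}M+\operatorname{diag}(0,1,\dots,1)\Big],$$
where $A=\sum_{i\in S}v_iv_i^\top$ and $M=[\sqrt Ke_1,\ v_j,\ (v_i)_{i\in T}]$.

The matrix $A$ is standard Wishart with $K+\nu$ degrees of freedom and is independent of $M$. We use two standard facts [19, Section 3.2]. First, $\mathbb E\operatorname{tr}A^{-1}=K/(\nu-1)$. Second, $Q=M(M^\top M)^{-1/2}$ has orthonormal columns, so $G=(Q^\top A^{-1}Q)^{-1}$ is a $t\times t$ standard Wishart matrix with $\nu+t$ degrees of freedom.

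Markov's inequality and entrywise Bernstein bounds show that, with probability $1-O(N^{-5})$,
$$\|A^{-1}\|\le N^6,\qquad M^\top M/K=\mathbf I+\tilde O(\tau^2),\qquad G/\nu=\mathbf I+\tilde O(\tau).$$
The first estimate lets us drop $N^{-10}\mathbf I$ at relative cost $N^{-4}$. Since $\nu/K=O(\tau^2)$, we get $\Sigma=(G/\nu)^{-1}+\tilde O(\tau^2)$. Therefore
$$\Sigma=\mathbf I+\tilde O(\tau),\qquad\Sigma_{12}=-G_{12}/\nu+\tilde O(\tau^2).\tag{7}$$
The entry $G_{12}$ is a sum of $\nu+t$ independent products of two independent standard normals. By the central limit theorem, $|\Sigma_{12}|\ge\tau$ with probability at least $c$.

Write $\eta=\sin(\vartheta+\gamma\Gamma_1)$, where $\gamma=N^{1/4}/\sqrt\nu\in[2^{-1/2},1]$ and $\vartheta=N^{1/4}\mathbb E[\beta_1\mid v,s_S]$. Set
$$b_0=e^{-\gamma^2\Sigma_{11}/2}\sin\vartheta,\qquad b_1=\gamma e^{-\gamma^2\Sigma_{11}/2}\cos\vartheta.$$
Given $v$, the variable $\vartheta$ is a centered Gaussian. Thus $\mathbb E[\cos^2\vartheta\mid v]\ge\frac12$, and $|\cos\vartheta|\ge\frac12$ with conditional probability at least $\frac13$. Averaging over $S$ and $T$, we conclude that with probability at least $c$,
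$$\text{(5) holds and }|b_1\Sigma_{12}|\ge c\tau.\tag{8}$$
The quantities $b_0,b_1,\Sigma_{11},\Sigma_{12}$ and the centerings of $\Gamma_1,\Gamma_2$ depend only on $(v,S,s_S)$. They are therefore functions of $O^*$.

**Part 3: averaging over the ambiguous blocks.** Let $\mathcal G=\sigma(O^*,T,s_T)$. The variable $O'$ is built from $(v,s_{S\cup T})$ and randomness independent of $(v,\beta,\zeta)$. So conditioning on $\mathcal G$ amounts to further conditioning the Gaussian vector $\Gamma$ on its last $t-2$ coordinates, which we denote $\Gamma_T$.

Work on the event (5). Let $\mathcal A\in\mathcal G$ be the event that $|T|\le\ln^3N$, (7) holds, and $\|\Gamma_T\|\le\ln^3N$. It fails with probability $O(N^{-5})$. After discarding values of $O^*$ of total probability $O(N^{-2})$, we have $\mathbb P(\mathcal A^c\mid O^*)\le N^{-3}$.

On $\mathcal A$, Gaussian conditioning gives $(\Gamma_1,\Gamma_2)$ a mean $(\alpha_1,\alpha_2)=\tilde O(\tau)$ and changes its covariance by $\tilde O(\tau^2)$. In particular, the density $p^{\mathcal G}$ of $\Gamma_2$ given $\mathcal G$ satisfies
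$$\int(1+x^2)\,|p^{\mathcal G}(x)-\varphi(x)|\,dx=\tilde O(\tau).$$
Given also $\Gamma_2=x$, the variable $\Gamma_1$ is Gaussian with mean $\alpha_1+\Sigma_{12}x+\tilde O(\tau^2)(1+|x|)$ and variance $\Sigma_{11}+\tilde O(\tau^2)$. The sine of a Gaussian with mean $y$ and variance $V$ has expectation $e^{-V/2}\sin y$. Taylor expansion therefore gives
$$\mathbb E[\eta\mid\mathcal G,\Gamma_2=x]=b_0+b_1(\alpha_1+\Sigma_{12}x)+\tilde O(\tau^2)(1+x^2).$$

Let $p$ be the density of $\Gamma_2$ given $O^*$, and put $F(x)=\mathbb E[\eta\mid O^*,\Gamma_2=x]$ and $\bar F=\int pF$. Multiply the last display by $p^{\mathcal G}(x)$ and average given $O^*$. With $\bar\alpha=\mathbb E[\alpha_1\mathbf 1_{\mathcal A}\mid O^*]=\tilde O(\tau)$, this yields
$$pF=b_0p+b_1(\bar\alpha+\Sigma_{12}x)\varphi+\tilde O(\tau^2)\quad\text{in }L^1.$$
Integrating gives $\bar F=b_0+b_1\bar\alpha+\tilde O(\tau^2)$. Subtracting $\bar Fp$, we obtain
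$$\|p-\varphi\|_1=\tilde O(\tau),\qquad\big\|p\,(F-\bar F)-b_1\Sigma_{12}\,x\varphi\big\|_1=\tilde O(\tau^2).\tag{9}$$

These estimates survive a change of $N^{-4}$ in total variation in the conditional law of $(s_j,\eta)$. By (6), (F) and Markov's inequality, (8) and (9) therefore hold with probability at least $c$ for the conditional law given $O$ as well.

When they hold, we have $\varphi/2\le p\le2\varphi$ and $|F-\bar F|\ge c\tau$ on $[1,2]$, outside a set of length $o(1)$. The variable $\Gamma_2$ falls in the remaining set with conditional probability at least $c$. Finally, $\pi(s_j)=\sqrt{\nu/K}\,p(\Gamma_2)$, and $\sqrt{\nu/K}$ has order $\tau$. ∎

### B.4 A Borderline Code

Let $\mathcal C_j$ be the event $|\xi_j+\ln(H\tau)|\le1$.

**Lemma 4.** *We have $\mathbb P\big(\mathcal C_j\cap\{\|\nabla_{Y_j}f\|\ge c\tau a\}\big)\ge c/a$.*

*Proof.* Drop the index $j$. Given the design and $\tilde X$, the key has law $w_r\propto L_r\pi(W-h_r)$. With $g_r=g(W-h_r)$,
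$$f=\sum_rw_rg_r,\qquad\nabla_Yf=\sum_rw_r(g_r-f)\,u_r.\tag{10}$$

**Part 1: the unused codewords.** Condition on $(O,s,\kappa,h_\kappa,Y)$. Assume that the conclusion of Lemma 3 holds, that $|s|+\mathbb E[|s|\mid O]\le N^{10}$, that $|h_\kappa|\le H/2$, and that $Y$ is typical. By Markov's inequality and independence, these hold together with probability at least $c$. They imply $|W|\le H$.

Put $\phi_0=\pi$, $\phi_1=\pi\cdot(g-\bar g)$, and
$$B_l=\sum_{r\ne\kappa}L_r\,\phi_l(W-h_r),\qquad l=0,1.$$
Since $s$ contains standard Gaussian noise independent of $O$, we have $\pi\le1$ and $|\phi_l|\le2$. For an unused pad,
$$H\,\mathbb E\phi_l(W-h_r)=\int\phi_l(y)\,\varphi\Big(\frac{W-y}H\Big)dy=\varphi(W/H)\,\mathbf 1_{l=0}+O(N^{-10}).$$
Likewise $H\,\mathbb E|\phi_l(W-h_r)|\le1$. The pads are independent of the $L_r$. We split $HB_l$ into three ranges and apply Lemma 2.

- The expected number of terms with $L_r>1$ is at most $\mathbb E[e^{-\xi}\mathbf 1_{\xi>0}\mid Y]\le C/a$.
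- The terms with $e^{-\lambda}\le L_r\le1$ have expected total absolute value at most $\mathbb P(-\lambda\le\xi\le0\mid Y)\le C\lambda/a$.
- The sum of the terms with $L_r<e^{-\lambda}$ has variance at most $4H^2e^{-\lambda}$. Its mean is $(1-1/R)\,\mathbb P(\xi<-\lambda\mid Y)\,\varphi(W/H)\mathbf 1_{l=0}+O(N^{-10})$, where $\mathbb P(\xi<-\lambda\mid Y)\ge c$.

Thus, with conditional probability $1-o(1)$,
$$c\le HB_0\le C,\qquad H|B_1|\le N^{-1/2}.\tag{11}$$

**Part 2: the used codeword.** All the conditions above are independent of $\xi$ given $Y$. By Lemma 2(a), they hold together with $\mathcal C_j$ with probability at least $c/a$. On this event $e^\xi\pi(s)$ and $B_0$ both have order $1/H$, so $w_\kappa\in[c,1-c]$. Lemma 3 and (11) give
$$w_\kappa|g_\kappa-f|=w_\kappa(1-w_\kappa)\,\big|g(s)-\bar g-B_1/B_0\big|\ge c\tau.$$

Let $u^\perp$ be the component of $u_\kappa$ orthogonal to $Y$. Given $Y$, it is a centered Gaussian with covariance $\mathbf I/2$ on $Y^\perp$. We may therefore also require $\|u^\perp\|\ge a/2$, at a cost of $e^{-cm}=o(1/a)$ in probability.

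Now reverse the sign of $u^\perp$, keeping the observations and the rest of the design fixed. This preserves the joint law, all the events above, and every coefficient in (10). Of the two resulting gradients, at least one has norm at least $w_\kappa|g_\kappa-f|\,\|u^\perp\|\ge c\tau a$. So this bound holds on at least half of the event. ∎

### B.5 Proofs of the Main Statements

**Proof of Proposition 2.** Take $a=\Lambda N$.

**Part 1: combining the blocks.** Lemma 2 gives $\mathbb P(\mathcal C_i\cap\mathcal C_j)\le C/a^2$ for $i\ne j$. By Lemma 4 and Bonferroni's inequality,
$$\mathbb P\Big(\max_j\|\nabla_{Y_j}f\|\ge c\Lambda N^{3/4}\Big)\ge\frac c\Lambda-\frac C{\Lambda^2}\ge\frac c{2\Lambda}\tag{12}$$
once $\Lambda$ exceeds an absolute constant.

**Part 2: a finite dataset.** Divide the range of each coordinate of $\beta$ into $2^m$ equiprobable intervals, and replace the coordinate by its conditional mean on its interval. The resulting vector $\beta'$ is uniform on $2^{mK}$ values. The bounded intervals have total length $O(N^5\sqrt m)$, and the two tails have conditional standard deviation at most $N^5$. Hence $\mathbb E|\beta_l-\beta_l'|\le CN^52^{-m/2}$.

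In each of the two models, introduce a random sign $\chi$ whose conditional mean is the label. The two laws of $(\text{design},\tilde X,\text{keys},\chi)$ differ in total variation by at most
$$\mathbb E\sum_i|\langle v_i,\beta-\beta'\rangle|+N^{1/4}\,\mathbb E|\beta_1-\beta_1'|\le2^{-m/3},$$
where we used $m\ge N^2$. By (F), the two posteriors of $(\text{keys},\chi)$ are within $2^{-m/6}$, except with probability $2\cdot2^{-m/6}$. All codewords have norm at most $3a$, except with probability $NRe^{-2m}$.

In either model, $\nabla_{Y_j}f$ is the posterior covariance of $\chi$ and $u_{j\kappa_j}$. Outside the exceptional events, the two gradients therefore differ by $O(a2^{-m/6})$. All exceptional probabilities are $o(1/a)$, so (12) holds for the discrete model with smaller constants. By averaging, it holds for some fixed design.

That design gives a uniform distribution on $R^N2^{mK}\le2^{Nm}$ points in dimension $N(m+1)$. We may take these points to be distinct, since they are for almost every design. The posterior mean of the label is then $f_1^*$, and $\max\{d,\ln n\}\le2Nm=2\Lambda^2N^3$. ∎

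**Proof of Theorem 2.** By rescaling, assume $\sigma=1$ and $D=2$. Appending zero coordinates to a dataset does not change the law of its gradient norm. We have
$$\Phi(k,\delta)\le\sqrt{\ln(1/\delta)}+\min\{k^{1/4}\delta^{-1/2},\sqrt k\}.$$
It suffices to match each summand up to a constant and use the better of the two datasets.

**Part 1.** Let $r=\sqrt{\ln(1/\delta)}\ge1$, and take the points $\pm r$ with labels $\pm1$. Then $f_1^*(x)=\tanh(rx)$, whose derivative is at least $0.4r$ on $[-1/r,1/r]$. This interval has probability at least $\varphi(r)/r=\varphi(0)\sqrt\delta/r$, which exceeds $\delta$ when $\delta_0$ is small. This also matches the second summand when $k$ is below any fixed absolute constant.

**Part 2.** Now let $k$ be large. Let $\Lambda$ be the largest even integer not exceeding
$$\min\Big\{c_0/\delta,\ \sqrt{k/(2N_0^3)}\Big\},$$
where we take $N_0$ to be an integer. Put $N=\lfloor(k/(2\Lambda^2))^{1/3}\rfloor$. For small $\delta_0$ and large $k$, we have $\Lambda\ge\Lambda_0$, $N\ge N_0$ and $2\Lambda^2N^3\le k$. With probability at least $c_0/\Lambda\ge\delta$, Proposition 2 gives a gradient of norm at least
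$$c_0\Lambda N^{3/4}\ge c\,k^{1/4}\Lambda^{1/2}\ge c\min\{k^{1/4}\delta^{-1/2},\sqrt k\}.\qquad∎$$

**Proof of Corollary 1.** For $p\le2$, the upper bound follows from Theorem 1(ii) and Jensen's inequality. For $p>2$, Theorem 1(iii) bounds the $p$-th moment by $(D/\sigma)^p\int_0^1\Phi(k,\delta)^p\,d\delta$. Split this integral at $\min\{1,k^{-1/2}\}$, using the second term of $\Phi$ below that point and the first above it. Since $k\ge\ln2$, both pieces are $O_p(k^{(p-1)/2})$.

For the lower bounds, apply Theorem 2 with $\delta=\delta_0$ when $p\le2$, and with $\delta=\delta_0\min\{1,k^{-1/2}\}$ when $p>2$. ∎
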